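# On the Bias That DOP Estimators Need in Order to Generalize

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator for the unrestricted Data-Oriented Parsing (DOP) model that gives any probability to a tree outside its training treebank must be biased. We determine how much bias is needed. Throughout, bias is measured in the worst case over all distributions and all sets of trees, and $n$ is the size of the treebank.

First, for every source and every finite set of trees of probability at most $1/n$, we find, up to constant factors, the least bias at which these trees can receive a fraction $r<1/2$ of their probabilities when they are unseen. For a source that is uniform on an even number $K\ge n$ of trees, this bias is of order $\min(1,\sqrt K/n)$. For such sources we also solve the problem for larger $r$, apart from the points $1/2, 2/3, 3/4,\dots$, at which the order can jump.

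Second, we construct a consistent estimator whose bias is $o(n^{-1/2})$. Nevertheless, its expected error on the unseen trees is a vanishing fraction of their expected mass, for every finite stochastic tree-substitution grammar with finite expected tree size and exponentially many trees. The exponent $1/2$ cannot be increased, and we find the critical exponent of each such grammar. The results are statistical: we do not claim that the estimator is fast to compute.

## 1 Introduction

Data-Oriented Parsing builds new parse trees from fragments of old ones (Bod 1995). Because whole trees count as fragments, the model contains the relative-frequency distribution of every treebank. That distribution is an unbiased and consistent estimate, but it says nothing about any new tree.

Prescher, Scha, Sima'an and Zollmann (2004) proved that every unbiased DOP estimator shares this defect, and they recommended introducing bias deliberately. Their theorem does not say how large the bias must be. If it had to exceed the sampling error, a generalizing grammar would sometimes misreport frequencies that the treebank reports reliably. If it can be much smaller, then one estimator can both generalize and support the same inferences as the relative frequency, whether or not its linguistic assumptions are true. This paper locates the boundary between these two cases.

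**Background.** Johnson (2002) showed that the estimator DOP1 is biased and inconsistent. Zollmann and Sima'an (2005) constructed a non-overfitting estimator and proved it consistent. Neither result bounds the bias that generalization requires.

Related questions arise for generative models. Kalai and Vempala (2024), Wu, Grama and Szpankowski (2024), and Das and Srivastava (2026) give conditions under which a learner must produce invalid outputs. The closest work that we know is *Copying Up to Coincidence* (2026). It relates worst-case bias to the probability of a novel output in a cell model around a flat distribution. It demands novelty uniformly over that model, and it analyzes generators through the training counts of their outputs, as one of our proofs also does. Here bias is measured over *all* distributions. Uniform novelty is then incompatible with vanishing bias (Section 3), and the question becomes what correct generalization costs at each individual source.

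In statistics, Derumigny and Schmidt-Hieber (2023) prove lower bounds on the bias-variance trade-off, mainly in Gaussian models. Bickel and Ritov (2003) study estimates that can be plugged into functionals without loss of efficiency, and show that a uniform version of this property conflicts with minimax density estimation. Our estimator has such a property for all events. Several of our tools come from goodness-of-fit testing and are credited where they are used.

**Preview.** Sections 2 and 3 give definitions and a general lower bound. Section 4 introduces a smoothing method whose bias, before normalization, has the same sign at every tree, so that the data can check its size. The main results follow:

- Theorem 5 gives the order of the least bias at which a finite set of rare trees of an arbitrary source can receive a fraction $r<1/2$ of their probabilities when unseen.
- Theorem 6 treats uniform sources at every level $r<1$ other than $1/2,2/3,\dots$.
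- Theorem 8 treats finite grammars with finite expected tree size and exponentially many trees. If the unseen trees have mass $n^{\alpha-1+o(1)}$, the critical bias exponent is $1-\alpha/2$. On one side of it their probabilities can be recovered almost perfectly. On the other side no fixed fraction of their mass can be recovered.

## 2 The DOP Model and Its Rare Trees

Let $\mathcal X$ be the countable set of parse trees with root $S$ over fixed finite alphabets, and let $|x|$ be the number of nodes of $x$. A *stochastic tree-substitution grammar* (STSG) is a finite set of fragments $f$ of depth at least one. The fragments have weights $\pi(f)>0$ that sum to one for each root label. The nonterminal leaves of a fragment are its *sites*.

The probability $p_A(x)$ of a tree with root $A$ is the sum, over its derivations, of the product of the fragment weights. The grammar's distribution is $p=p_S$. Fragments that cannot be reached from $S$ are discarded. Every finitely supported distribution is that of an STSG, with whole trees as fragments.

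An STSG is *subcritical* if its expected derivation length is finite. By the standard theory of multitype branching processes, this holds exactly when the matrix of expected numbers of sites has spectral radius below one, and then $|x|$ has a finite exponential moment under every $p_A$. We call a subcritical STSG *rich* if the number of its trees with at most $k$ nodes grows exponentially in $k$.

For a distribution $p$, put
$$\nu_p(u)=\#\{x:p(x)\ge u\},\qquad T_p(u)=\sum_{x:\,p(x)<u}p(x),\qquad M_n=\sum_x p(x)(1-p(x))^n .$$
Thus $M_n$ is the expected mass of the trees missing from a treebank of size $n$. We say that $p$ has *growth exponent* $\alpha\in(0,1)$ if $\nu_p(u)=u^{-\alpha+o(1)}$ as $u\to0$. In that case
$$T_p(u)=u^{1-\alpha+o(1)},\qquad M_n=n^{\alpha-1+o(1)} .\tag{1}$$
The upper bound on $T_p$ follows by summing over dyadic ranges. The lower bound follows from $T_p(u)\ge u^{1+\epsilon}(\nu_p(u^{1+\epsilon})-\nu_p(u))$ for every $\epsilon>0$. Finally, for $n\ge8$,
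$$T_p(4/n)/256\le M_n\le T_p(1/n)+\nu_p(1/n)/n.\tag{2}$$

**Theorem 1** *Every rich STSG has a growth exponent in $(0,1)$. Every number in $(0,1)$ is the growth exponent of a rich probabilistic context-free grammar.*

Proof: Let $\alpha=\inf\{s>0:\sum_xp(x)^s<\infty\}$. On the support of $p$ we have $p(x)\ge\pi_{\min}^{|x|}$. Hence exponential growth gives $\alpha>0$. Also $\sum_xp(x)^s\le E_p\,\pi_{\min}^{-(1-s)|x|}$, which is finite for $s$ near one, so $\alpha<1$. Clearly $\nu_p(u)=O(u^{-s})$ for $s>\alpha$.

For the matching lower bound, fix $0<s<\alpha$. An *$(A,B)$-context* is a tree with root $A$ and exactly one site, labeled $B$. Its weight $w(c)$ is the sum, over all ways of cutting $c$ into fragments, of the product of their weights. Writing $\circ$ for substitution, we have $w(c\circ c')\ge w(c)w(c')$ and $p_A(c\circ x)\ge w(c)p_B(x)$.

We claim that for some $A$ the sum of $w(c)^s$ over $(A,A)$-contexts diverges. Suppose not. Draw an edge from $A$ to $B$ when a fragment with root $A$ has a site $B$. We show that $\sum_xp_A(x)^s<\infty$ for all $A$, by induction over the strongly connected components.

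In a derivation from $A$, descend from the first fragment to a daughter fragment rooted in the component of $A$ for as long as there is one. The descent ends at a fragment $f$ whose root $B$ is in that component and whose sites $B_i$ are all in lower components. Since $z\mapsto z^s$ is subadditive,
$$\sum_xp_A(x)^s\le\sum_f\Big(\sum_{(A,B)\text{-contexts }c}w(c)^s\Big)\prod_i\sum_xp_{B_i}(x)^s ,$$
where $f$ ranges over such fragments. The sum over $c$ is finite, because appending a fixed $(B,A)$-context of positive weight maps these contexts injectively to $(A,A)$-contexts. This completes the induction and contradicts $s<\alpha$.

Take $A$ as in the claim, and let $0<s''<s'<s$. The exponential tail of $|x|$ implies that a context of weight at least $v$ has $O(\ln(1/v))$ nodes for small $v$. By divergence, there are arbitrarily small $v$ such that at least $v^{-s'}$ of the $(A,A)$-contexts have weight at least $v$. Fix such a $v$ so small that at least $v^{-s''}$ of them have their site at the same depth.

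The $k$-fold compositions of these contexts are distinct. Complete them above and below in a fixed way. Each resulting tree arises from $O(k)$ compositions at most, since the position of the filled site determines the composition. So $\nu_p(c_0v^k)\ge v^{-s''k}/O(k)$ for some $c_0>0$ and all $k$. Letting $s''$ approach $\alpha$ proves the first statement.

For the second, give $S\to aS$ and $S\to bS$ probability $z<1/2$ each, and give $S\to a$ probability $1-2z$. The exponent is $\ln2/\ln(1/z)$. **q.e.d.**

## 3 Measuring Bias and Generalization

A treebank is a sequence of $n$ independent trees from $p$. We write $N(x)$ for the count of $x$ and $\tilde p=N/n$ for the relative frequency. An *estimator* $\mathrm{est}$ maps treebanks to distributions on $\mathcal X$.

Our lower bounds hold for all estimators. The estimators that we construct output finitely supported distributions, and hence STSGs. Their fragments are whole trees, which need not occur in the treebank.

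### Three Measures of Bias

The *overgeneration*, the *bias* and the *deviation* of an estimator are
$$\begin{aligned}
\mathrm{over}(\mathrm{est})&=\sup_p E_p\,\mathrm{est}(\{x:p(x)=0\}),\\
\mathrm{bias}(\mathrm{est})&=\sup_p\sup_{A\subseteq\mathcal X}|E_p\,\mathrm{est}(A)-p(A)|,\\
\mathrm{dev}(\mathrm{est})&=\sup_p\sup_{A\subseteq\mathcal X}E_p|\mathrm{est}(A)-\tilde p(A)| .
\end{aligned}$$
Here $p$ ranges over all distributions. By truncation, finitely supported distributions give the same suprema, so these are also the worst cases over the unrestricted DOP model. We have
$$\mathrm{over}\le\mathrm{bias}\le\mathrm{dev}.$$
If the deviation tends to zero, the estimator is consistent for every $p$. If it is $o(n^{-1/2})$, then $\sqrt n(\mathrm{est}(A)-p(A))$ has the same normal limit as $\sqrt n(\tilde p(A)-p(A))$, for every $p$ and every fixed $A$.

Unconditional smoothing does badly by all three measures, for the reason given by Kalai and Vempala (2024). Let $p$ be uniform on $n^3$ trees chosen at random from a set of $n^5$. With probability $1-o(1)$ the treebank has no repetitions. Given the treebank, an unseen tree is in the support with probability at most $n^{-2}$. So an estimator that gives unseen trees mass at least $a$ whenever there are no repetitions has overgeneration at least $a-o(1)$. This includes estimators that reserve the mass recommended by Good (1953).

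### Two Measures of Generalization

The correct mass that a tree receives when it is unseen is
$$g(x)=E_p\big[\min(\mathrm{est}(x),p(x))\mid N(x)=0\big].$$
A tree is *rare* if $0<p(x)\le1/n$. For $n\ge2$, a rare tree is unseen with probability at least $1/4$. The estimator *covers $U$ at level $r$ under $p$* if $g(x)\ge rp(x)$ for all $x\in U$.

The *relative error on unseen trees* is
$$\mathrm{err}(\mathrm{est},p)=\frac1{M_n}\,E_p\sum_{x:\,N(x)=0}|\mathrm{est}(x)-p(x)| .$$
An estimator that completely overfits has $g=0$ and $\mathrm{err}=1$.

### Random Perturbations

We use the second-moment method of nonparametric testing (Ingster and Suslina 2003). Let $\xi_x$, for $x$ in a finite set $U$, be independent, bounded, nonnegative variables of mean one. Put $\xi_x=1$ elsewhere. Given $\xi$, let each tree $x$ arrive in an independent Poisson process of rate $p(x)\xi_x$ during the time interval $[0,4n]$. Let $Q$ be the law of the arrivals, averaged over $\xi$, and let $P$ be their law when $\xi\equiv1$.

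Write $\mu_x=4np(x)$, and let $\xi'$ be an independent copy of $\xi$. Multiplying Poisson likelihood ratios gives
$$1+\chi^2(Q,P)=\prod_xE\exp\big(\mu_x(\xi_x-1)(\xi'_x-1)\big).$$
Use $e^z\le1+z+z^2e^{|z|}/2$ and the bound $\mathrm{TV}\le\min(1,\frac12\sqrt{\chi^2})$ on total variation. Then
$$\mathrm{TV}(Q,P)\le\sqrt s,\qquad s=\tfrac12\sum_{x\in U}\mu_x^2\,(\mathrm{Var}\,\xi_x)^2\exp\big(\mu_x\|\xi_x-1\|_\infty^2\big).\tag{3}$$
This calculation does not need $p$ to sum to one.

Given $\xi$, and given that there are at least $n$ arrivals, the first $n$ arrivals form a treebank from the distribution $p_\xi\propto p\xi$. We apply the estimator to that treebank, and set $\mathrm{est}=0$ when there are fewer than $n$ arrivals. If the total rate is at least $1/2$, the latter event has probability at most $e^{-n/4}$.

**Theorem 2** *Let $U$ be finite, and let $0<p(x)\le1/2$ and $0<\delta_x\le1/2$ for $x\in U$. Put*
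$$\theta=\Big(2\sum_{x\in U}\delta_x^2\mu_x^2e^{\mu_x}\Big)^{1/2}+e^{-n/4}.$$
*Then every estimator satisfies*
$$\mathrm{over}(\mathrm{est})\ge\sum_{x\in U}\delta_x\,\big(g(x)-\theta p(x)\big)_+ .$$

Proof: Let $\xi_x$ be $0$ with probability $\delta_x$ and $1/(1-\delta_x)$ otherwise. Then $\mathrm{Var}\,\xi_x\le2\delta_x$ and $|\xi_x-1|\le1$. Trees with $\xi_x=0$ have probability zero under $p_\xi$, so
$$\mathrm{over}(\mathrm{est})\ge\sum_{x\in U}\delta_xE_Q[\mathrm{est}(x)\mid\xi_x=0].$$
Given $\xi_x=0$, the process is a perturbation of the process with rates $p$ from which $x$ has been removed. The first $n$ arrivals of that process have the law of a treebank from $p$ conditioned on $N(x)=0$. Apply (3) to it and to the $[0,1]$-valued statistic $\min(\mathrm{est}(x),p(x))/p(x)$. This gives $E_Q[\mathrm{est}(x)\mid\xi_x=0]\ge g(x)-\theta p(x)$. The left side is also nonnegative. **q.e.d.**

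## 4 Smoothing with One-Sided Bias

Fix an integer $j\ge2$, a distribution $q$, and a finite set $V$ on which $q$ is positive. The distribution $q$ is a guess at $p$, and it may be entirely wrong. For a block of $m$ trees with counts $N'$, define
$$R(x)=\Big(1-\frac1j\Big)q(x)+\frac1j\,\frac{(N'(x))_j}{(m)_j\,q(x)^{j-1}}\quad(x\in V),\qquad R(x)=\frac{N'(x)}m\quad(x\notin V).\tag{4}$$
Here $(m)_j=m(m-1)\cdots(m-j+1)$. Every tree in $V$ receives the fraction $1-1/j$ of its guessed probability, and a tree seen at least $j$ times receives more.

Put $d=R-N'/m$ and $D=d(\mathcal X)=R(\mathcal X)-1$. For $x\in V$, write $y=p(x)/q(x)$. Then
$$E\,d(x)=q(x)\varphi(y),\qquad\varphi(y)=\frac{y^j-1}j-(y-1)=\frac{(y-1)^2}j\sum_{i=0}^{j-2}(j-1-i)y^i .$$
Consequently
$$\tfrac1j(y-1)^2\max(1,y)^{j-2}\le\varphi(y)\le\tfrac j2(y-1)^2\max(1,y)^{j-2}.\tag{5}$$
The bias of $R$ is nonnegative at every tree, so the biases of different trees cannot cancel. Their total
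$$\Delta=\sum_{x\in V}q(x)\varphi(y)$$
is the expectation of the observable excess mass $D$. For $j=2$, $D$ is a chi-square statistic of the kind used in identity testing (Acharya, Daskalakis and Kamath 2015, Valiant and Valiant 2017).

The scale of the fluctuations is
$$\sigma=\frac1n\max\Big\{\Big(\sum_{x\in V}\lambda_x^{2-j}\Big)^{1/2},\ \max_{x\in V}\lambda_x^{1-j}\Big\},\qquad\lambda_x=\min(1,nq(x)),$$
with $\sigma=0$ if $V$ is empty. In this section $C_j$ denotes constants that depend only on $j$.

**Theorem 3** *Let $m\ge n/(6j)\ge j$. For every $p$ and every $A\subseteq\mathcal X$,*
$$0\le E\,d(A)\le\Delta,\qquad\mathrm{Var}\,d(A)\le C_j\big(\sigma^2+\sigma^{1/j}\Delta^{2-1/j}\big).$$

Proof: The first statement follows from $\varphi\ge0$. For the second, assume $V\ne\emptyset$, so that $\sigma\ge1/n$. The variable $d(A)$ is a U-statistic with kernel
$$H(a_1,\dots,a_j)=\sum_{x\in A\cap V}\Big[\Big(1-\frac1j\Big)q(x)+\frac{1\{a_1=\dots=a_j=x\}}{j\,q(x)^{j-1}}-\frac1j\sum_i1\{a_i=x\}\Big].$$
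By the Hoeffding decomposition (van der Vaart 1998, Chapters 11–12), its variance is $\sum_{k=1}^j\binom jk^2\binom mk^{-1}EH_k^2$. Here $H_k$ is the component of $E[H\mid a_1,\dots,a_k]$ orthogonal to all functions of fewer than $k$ of these arguments. We may bound $EH_k^2$ after discarding the constant terms and, for $k\ge2$, the terms in a single argument. This yields
$$\mathrm{Var}\,d(A)\le C_j\sum_{x\in V}\Big[\frac{q\,y\,(y^{j-1}-1)^2}n+\sum_{k=2}^j\frac{q^{2-k}y^{2j-k}}{n^k}\Big].$$

Consider the trees with $y\le2$. By (5), their first terms sum to at most $C_j\Delta/n\le C_j\sigma\Delta$. Their other terms sum to at most $C_jn^{-2}\sum_x\lambda_x^{2-j}\le C_j\sigma^2$.

For a tree with $y>2$, put $z=qy^j$. By (5), these values sum to at most $4j\Delta$. For each $k=1,\dots,j$, the $k$-th term of such a tree is at most
$$n^{-k}q^{2-k}y^{2j-k}=z^{2-k/j}\,(n^{-j}q^{1-j})^{k/j}\le z^{2-k/j}\sigma^{k/j}.$$
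Since $2-k/j\ge1$, these terms sum to at most $C_j\sigma^{k/j}\Delta^{2-k/j}$. Finally, $\sigma^{k/j}\Delta^{2-k/j}\le\sigma^2+\sigma^{1/j}\Delta^{2-1/j}$ for $1\le k\le j$. **q.e.d.**

**Checked smoothing.** Let $n\ge6j^2$, and choose a tolerance $t>0$ with $t\ge\sigma$. The estimator has four steps.

(1) SPLITTING. Set aside the first $\lfloor n/3\rfloor$ trees as the *extraction part*. The next $\lfloor n/3\rfloor$ trees form the *estimation block*, with relative frequency $\tilde p_0$. From the rest, form $j$ *check blocks* of $\lfloor n/(3j)\rfloor$ trees each.

(2) CHECKING. Let $G$ be the event that $|D|\le t$ on every check block.

(3) SMOOTHING. If $G$ holds, let $\hat p=R/R(\mathcal X)$, computed on the estimation block. Otherwise let $\hat p=\tilde p_0$.

(4) AVERAGING. Let $\mathrm{est}$ be the average of $\hat p$ over the $n$ cyclic shifts of the treebank.

The extraction part will be used in Section 6 to choose $j$, $q$ and $V$. The counts $N$ are invariant under shifts, and the average of $\tilde p_0$ over the shifts is $\tilde p$. By convexity, therefore, averaging can only increase $g$ and decrease $\mathrm{err}$, and
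$$\mathrm{dev}(\mathrm{est})\le\sup_{p,A}E_p|\hat p(A)-\tilde p_0(A)|.$$

**Theorem 4** *(a) For every $p$ and $A$,*
$$\Pr(G)\,\Delta\le C_jt\qquad\text{and}\qquad E_p|\hat p(A)-\tilde p_0(A)|\le C_jt .$$
*In particular, $\mathrm{dev}(\mathrm{est})\le C_jt$.*

*(b) If $p=q$, the estimator covers the rare trees of $V$ at level $(1-1/j)(1-C_j\sigma^2/t^2)/(1+t)$.*

Proof: (a) The first bound is trivial if $\Delta\le2t$. Otherwise, Theorem 3 and Chebyshev's inequality show that one check block passes with probability at most $4\,\mathrm{Var}(D)/\Delta^2\le C_j(\sigma/\Delta)^{1/j}$. The $j$ check blocks are independent, so $\Pr(G)\le C_j\sigma/\Delta$.

On $G$, normalization changes $R(A)$ by at most $|D|$. The estimation block is independent of $G$. Hence, by Theorem 3,
$$E|\hat p(A)-\tilde p_0(A)|\le\Pr(G)\,\big(E|d(A)|+E|D|\big)\le C_j\Pr(G)(\sigma+\Delta)\le C_jt .$$

(b) Now $\Delta=0$. So all $j+1$ blocks have $|D|\le t$, except with probability $C_j\sigma^2/t^2$. Conditioning on the absence of a rare tree multiplies this probability by at most four. When all blocks have $|D|\le t$, we have $\hat p(x)\ge(1-1/j)p(x)/(1+t)$ on $V$. **q.e.d.**

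## 5 The Price of Generalization

In this section the estimator may be designed for the source $p$ at which it has to generalize. Its bias is still measured over all distributions. The lower bounds therefore apply even to a learner whose prior guess is exactly right.

For a finite set $U$, define
$$\Psi_n(p,U)=\min_{V\subseteq U}\Big(\frac{\sqrt{|V|}}n+p(U\setminus V)\Big).$$
A similar interpolation between an $\ell_2$ term and an $\ell_1$ term occurs in identity testing (Blais, Canonne and Gur 2019).

**Theorem 5** *Let $0<r<1$, and let $n$ be sufficiently large in terms of $r$. Let $p$ be any distribution and $U$ any finite nonempty set of rare trees.*

*(a) Every estimator that covers $U$ at level $r$ under $p$ has $\mathrm{over}(\mathrm{est})\ge r^2\Psi_n(p,U)/800$.*

*(b) If $r<1/2$, some estimator covers $U$ at level $r$ under $p$ and has $\mathrm{dev}(\mathrm{est})\le C\,\Psi_n(p,U)$, where $C$ depends only on $r$.*

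Proof: Put $\lambda_x=np(x)\le1$. If $\sum_U\lambda_x^2\le1$, let $\tau=1$ and $V=\emptyset$. Otherwise, choose $\tau\in(0,1)$ with $\sum_U\min(\lambda_x,\tau)^2=1$, and let $V=\{x\in U:\lambda_x\ge\tau\}$. Define
$$\Phi=\frac1n\sum_{x\in U}\min(\lambda_x,\tau).$$
In both cases $p(U\setminus V)\le\Phi$. In the second case we also have
$$\sqrt{|V|}\le1/\tau\le n\Phi .\tag{6}$$
Thus $\Psi_n\le2\Phi$. Conversely, for any $V'\subseteq U$, the Cauchy–Schwarz inequality gives $n\Phi\le\sqrt{|V'|}+np(U\setminus V')$. So $\Phi\le\Psi_n$.

(a) Apply Theorem 2 with $\delta_x=(r/200)\min(1,\tau/\lambda_x)$. Since $\mu_x=4\lambda_x\le4$,
$$\theta\le\sqrt{32}\,e^2r/200+e^{-n/4}\le r/2$$
for large $n$. Hence $\mathrm{over}(\mathrm{est})\ge(r/2)\sum_U\delta_xp(x)=r^2\Phi/400$.

(b) Use checked smoothing with $j=2$, $q=p$, the set $V$, and $t=L\Phi$ for a constant $L\ge1$. By (6), $\sigma\le\Phi$. Multiply its output by $1-p(U\setminus V)$, and add mass $p(x)$ to each $x\in U\setminus V$. By Theorem 4, the resulting estimator has deviation at most $(C_2L+1)\Phi$, and it covers $U$ at level
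$$\frac{(1-\Phi)(1-C_2/L^2)}{2(1+L\Phi)} .$$
There are $L$ and $c>0$, depending only on $r$, such that this level is at least $r$ whenever $\Phi\le c$. If $\Phi>c$, output instead a fixed finitely supported distribution that agrees with $p$ on $U$. Its deviation is at most $1\le\Phi/c$. **q.e.d.**

Below level $1/2$, then, the three measures of bias have the same optimal order. The obstruction found by Prescher et al., namely mass given to impossible trees, accounts for the whole price. Above level $1/2$ the price can be of larger order.

**Theorem 6** *Let $j\ge2$ and $1-\frac1{j-1}<r<1-\frac1j$, and let $n$ be sufficiently large in terms of $r$. Let $p$ be uniform on a set $U$ of even size $K\ge n$, and put $\lambda=n/K$. Among the estimators that cover $U$ at level $r$ under $p$, the least bias and the least deviation are both of order*
$$B_j=\min\big\{1,\ (K\lambda^2)^{-1/4},\ (K\lambda^j)^{-1/2}\big\},$$
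*up to factors that depend only on $r$.*

Proof: Write $W=K\lambda^2=n^2/K$. By concavity in $|V|$, we have $\Psi_n(p,U)=\min(1,W^{-1/2})=B_2$. So Theorem 5 settles $j=2$, and we assume $j\ge3$. Constants $c,C>0$ below depend only on $r$.

*Upper bounds.* The constant estimator $p$ has deviation at most one. It therefore suffices to attain each of the other two terms when that term is smaller than a suitable constant.

Checked smoothing of order $j$, with $q=p$ and $V=U$, has $\sigma=(K\lambda^j)^{-1/2}$ when $K\lambda^j\ge1$. With $t=L\sigma$ and $L$ large, Theorem 4 gives level $r$ and deviation $O(\sigma)$.

For the remaining term, run the checks of order two with $t=LW^{-1/2}$. Output $p$ if they pass and $\tilde p$ otherwise. As in Theorem 4(b), this covers $U$ at level $1-C_2/L^2\ge r$ for large $L$. If the true distribution is $p'$, then $\mathrm{TV}(p,p')\le\sum_U|p-p'|\le\sqrt{2\Delta}$. By Theorem 4(a), and since $W\le n$,
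$$E_{p'}|\mathrm{est}(A)-\tilde p(A)|\le\Pr(G)\sqrt{2\Delta}+n^{-1/2}\le CW^{-1/4}.$$

*Lower bound.* Let $\eta=r-1+1/(j-1)>0$, and let $b$ be the bias of an estimator that covers $U$ at level $r$. We shall choose a constant $\lambda_0\le\eta/4$. If $\lambda>\lambda_0$, then $B_j\le\lambda_0^{1-j/2}B_2$, and Theorem 5(a) suffices. Assume $\lambda\le\lambda_0$, and put $w=\min(1,W^{-1/4})\ge B_j$.

*Step 1: small bias forces mass onto trees seen at least $j$ times.* Following Paninski (2008), divide $U$ into pairs $\{x,x'\}$, and give each pair independent random signs $\zeta(x)=-\zeta(x')$. Let $p_\zeta=(1+\epsilon\zeta)/K$ with $\epsilon=w\sqrt\eta/2$. Write $\bar E$ for expectation over both $\zeta$ and the treebank.

The mixed treebank law satisfies, relative to the law under $p$,
$$1+\chi^2=E\Big(1+\frac{2\epsilon^2}K\sum_{\text{pairs}}\zeta(x)\zeta'(x)\Big)^n\le\exp(W\epsilon^4),$$
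where $\zeta'$ is an independent copy of $\zeta$. So the two laws are within total variation $\eta/4$. Under $p$, the unseen trees receive expected mass at least $r(1-\lambda)$. Therefore the numbers $a_k=\bar E\,\mathrm{est}(\{x:N(x)\ge k\})$ satisfy
$$a_1\le1-r+\lambda+\eta/4\le\frac1{j-1}-\frac\eta2 .\tag{7}$$

The posterior mean of $\zeta(x)$ is $\tanh((N(x)-N(x'))\,\mathrm{artanh}\,\epsilon)$, which is at most $\epsilon N(x)$. Since $\sum_Up_\zeta(x)\zeta(x)=\epsilon$,
$$\epsilon-2b\le\bar E\sum_{x\in U}\mathrm{est}(x)\zeta(x)\le\epsilon\sum_{k\ge1}a_k .$$
If $b\ge\eta\epsilon/4$, then $b\ge cw$ and we are done. Otherwise $\sum_ka_k\ge1-\eta/2$. By (7), the first $j-1$ terms sum to at most $1-\eta$. So $\sum_{k\ge j}a_k\ge\eta/2$.

Since $\sum_{k\ge3}k^{-2}<1/2$, we can fix $k\ge j$ and signs $\zeta$ such that $p'=p_\zeta$ satisfies
$$E_{p'}\,\mathrm{est}(\{x:N(x)\ge k\})\ge a:=\eta/k^2 .$$
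A union bound gives $a\le\Pr_{p'}(\max N\ge k)\le K(2\lambda)^k\le16W2^{-k}$. Hence $k\le C\ln(2+W)$, and so $a\ge cw$.

*Step 2: such mass causes bias.* Perturb $p'$ as in Section 3. Let $\beta=\lambda^{-1/2}$ and $\delta=\kappa a/\sqrt K$, where $\kappa$ is a small absolute constant. Let $\xi_x$ be $\beta$ with probability $\delta$, and $v=(1-\delta\beta)/(1-\delta)$ otherwise. Since $\delta\beta=\kappa a/\sqrt n$, we have $1/2\le v\le1$.

Here $\mu_x\le8\lambda$, $\mathrm{Var}\,\xi_x\le2\delta/\lambda$ and $|\xi_x-1|\le\beta$. So (3) holds with $s\le128e^8\kappa^2a^2$. Choose $\kappa$ so that $\sqrt s\le a/4$. Under $P$ there are at least $n$ arrivals with probability at least $3/4$. Therefore
$$E_Q\,\mathrm{est}(\{x:N(x)\ge k\})\ge a/2 .$$

Let $Z=\{x:\xi_x=\beta\}$. Given all arrivals, a tree that arrived $\ell\ge k$ times has posterior odds
$$\frac\delta{1-\delta}\Big(\frac\beta v\Big)^\ell e^{-\mu_x(\beta-v)}\ge e^{-8}\delta\beta^k=e^{-8}\kappa a\,(K\lambda^k)^{-1/2}$$
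of belonging to $Z$. It follows that
$$E_Q\,\mathrm{est}(Z)\ge c\min\{a,\ a^2(K\lambda^k)^{-1/2}\}\ge c_1B_j .$$
The last step uses $a\ge cw$ and $k^{-4}\lambda^{-(k-j)/2}\ge k^{-4}2^{k-j}\ge c$. The constant $c_1$ does not depend on $\lambda_0$.

On the other hand, $E\,p'_\xi(Z)\le2\delta\beta\le2/\sqrt n$. Thus $b\ge c_1B_j-2/\sqrt n$. Since $B_j\ge\min(1,(n\lambda)^{-1/2})$, this is at least $c_1B_j/2$ when $\lambda_0$ is small and $n$ is large. **q.e.d.**

For example, let $K$ be about $n^{5/4}$. The least bias is of order $n^{-3/8}$ for $r<1/2$, of order $n^{-1/4}$ for $1/2<r<2/3$, and of order $n^{-3/16}$ for $2/3<r<1$. If $K\ge n^2$, no fixed positive level can be reached with vanishing bias.

## 6 A Nearly Unbiased DOP Estimator That Generalizes

We now learn the guess $q$ from the extraction part. Write $h^2=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. The next statement is a standard application of minimum description length estimation (Barron and Cover 1991). We include the argument for completeness.

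**Theorem 7** *There is a rule that selects $q$ from the extraction part such that, for every subcritical STSG, $\Pr(h^2>\ln^2n/n)=o(1/n)$.*

Proof: Assign description lengths $L(q)$ to the subcritical STSGs with rational weights, with $\sum_qe^{-L(q)}\le1$. Do so in such a way that a fixed fragment set with weights of denominator $n$ has length $O(\ln n)$. Given the $m=\lfloor n/3\rfloor$ trees $x_i$, select $q$ to maximize $e^{-2L(q)}\prod_iq(x_i)$.

For large $n$, rounding the true weights to multiples of $1/n$ gives a subcritical grammar $q^*$ with $q^*(x)\ge(1-C/n)^{|x|}p(x)$. Except with exponentially small probability, $\sum_i|x_i|=O(n)$. In that case, comparison with $q^*$ shows that the selected grammar satisfies
$$e^{-L(q)}\prod_i\sqrt{q(x_i)/p(x_i)}\ge n^{-C'} .$$
For a fixed $q$, the left side has expectation $e^{-L(q)}(1-h^2/2)^m$. Apply Markov's inequality, and sum over all $q$ with $h^2>\ln^2n/n$. The result is at most $n^{C'}\exp(-m\ln^2n/(2n))=o(1/n)$. **q.e.d.**

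**Theorem 8** *Let $0<\gamma<1$.*

*(a) There is a single sequence of estimators with $\mathrm{dev}(\mathrm{est}_n)=o(n^{-\gamma})$ such that $\mathrm{err}(\mathrm{est}_n,p)\to0$ for every rich STSG whose growth exponent $\alpha$ satisfies $\gamma<1-\alpha/2$.*

*(b) Let $p$ be any distribution whose growth exponent $\alpha$ satisfies $\gamma>1-\alpha/2$. Every sequence of estimators with $\mathrm{over}(\mathrm{est}_n)=O(n^{-\gamma})$ has*
$$E_p\sum_{x:\,N(x)=0}\min(\mathrm{est}_n(x),p(x))=o(M_n),$$
*and hence $\liminf_n\mathrm{err}(\mathrm{est}_n,p)\ge1$.*

Proof of (a): Let $C_j\ge1$ be an increasing sequence that bounds the constants in Theorems 3 and 4. Choose integers $J_n\to\infty$ so slowly that $J_n\le\ln\ln n$ and $C_{J_n}\le\ln n$ for large $n$. For small $n$ use $\tilde p$. Put $t=n^{-\gamma}/\ln^2n$, and obtain $q$ from Theorem 7.

Let $j$ be the largest integer in $[2,J_n]$ such that
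$$T_q(n^{-1-1/j^2})\le T_q(1/n)/j,\tag{8}$$
and let $V=\{x:q(x)\ge n^{-1-1/j^2}\}$. If there is no such $j$, or if the resulting $\sigma$ exceeds $t$, take $j=2$ and $V=\emptyset$ instead. Apply checked smoothing, making these choices separately for each cyclic shift. Theorem 4(a), applied conditionally on the extraction part, gives
$$\mathrm{dev}(\mathrm{est}_n)\le t\ln n=o(n^{-\gamma}).$$

Now let $p$ be as in the statement. It suffices to bound the error of $\hat p$. Fix an integer $j_0\ge2$ so large that $\alpha/2+2/j_0<1-\gamma$. Let $\mathcal E$ be the event $h^2\le\ln^2n/n$. By (1), $h^2=o(M_n)$ uniformly on $\mathcal E$.

*Comparing $p$ and $q$.* For every set $A$ we have $|\sqrt{p(A)}-\sqrt{q(A)}|\le h$, and hence $p(A)\le2q(A)+2h^2$. The trees with $p(x)\ge4q(x)$ have total $p$-mass at most $4h^2$. Both facts also hold with $p$ and $q$ exchanged. Consequently
$$T_q(u)\le2T_p(4u)+10h^2,\qquad T_p(u)\le2T_q(4u)+10h^2,\qquad\nu_q(u)\le\nu_p(u/4)+4h^2/u .\tag{9}$$

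*The checks pass.* Work on $\mathcal E$, with $n$ large. By (1) and (9), the integer $j_0$ satisfies (8). So the largest such integer has $j\ge j_0$, and (9) gives $|V|\le n^{\alpha+1/j_0^2}$. Since $\lambda_x\ge n^{-1/j^2}$ on $V$,
$$\sigma\le n^{-1+1/j}\sqrt{|V|}\le n^{-1+\alpha/2+2/j_0}.$$
On $V$ we also have $\sqrt y\le1+h/\sqrt{q(x)}$, so $\max(1,y)\le4n^{1/j^2}\ln^2n$. Combine (5) with $(y-1)^2\le4\max(1,y)(\sqrt y-1)^2$ and $j\le\ln\ln n$. This gives
$$\Delta\le2j\,(4n^{1/j^2}\ln^2n)^{j-1}h^2\le n^{-1+1/j_0+o(1)} .$$
Thus $\sigma$ and $\Delta$ are smaller than $t$ by a fixed power of $n$. In particular, the default $V=\emptyset$ is not used.

Let $\mathcal F$ be the event that $\mathcal E$ holds and all $j+1$ blocks have $|D|\le t$. Theorems 3 and 7, with Chebyshev's inequality, show that $\Pr(\mathcal F)\to1$.

*The error on $\mathcal F$.* Let $Y$ be the set of unseen trees and $M=p(Y)$, so that $EM=M_n$. On $\mathcal F$ we have $\hat p=0$ on $Y\setminus V$. On $Y\cap V$ we have $\hat p=\rho q$, where $\rho=(1-1/j)/(1+D)$ satisfies $|1-\rho|\le2/j_0$. Hence
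$$\sum_Y|\hat p-p|\le\frac{2M}{j_0}+2\sum_Y|q-p|+p(\mathcal X\setminus V).$$
By Cauchy–Schwarz, $\sum_Y|q-p|\le h(2\sqrt M+h)$. Its expectation on $\mathcal E$ is $o(M_n)$. By (8), (9) and (2),
$$p(\mathcal X\setminus V)\le\frac2{j_0}T_q(1/n)+2h^2\le\frac{1024\,M_n}{j_0}+12h^2 .$$
So $\mathcal F$ contributes at most $(1026/j_0+o(1))M_n$ to the expected error.

*The error outside $\mathcal F$.* The complement of $\mathcal E$ contributes $o(1/n)=o(M_n)$. On $\mathcal E$, condition (8) gives $q(V)\ge1/2$. Since $R(\mathcal X)\ge(1-1/j)q(V)$, we have $\hat p\le2q$ on $Y$. The error is therefore at most $5M+4h^2$.

The events $N(x)=0$ are pairwise negatively correlated, so
$$\mathrm{Var}\,M\le\sum_xp(x)^2(1-p(x))^n\le\frac{T_p(1/n)}n+\frac{\nu_p(1/n)}{n^2}=n^{\alpha-2+o(1)}=o(M_n^2).$$
It follows that $E[M1_{\mathcal F^c}]\le M_n\Pr(\mathcal F^c)+\sqrt{\mathrm{Var}\,M}=o(M_n)$.

Altogether, $\limsup_n\mathrm{err}(\mathrm{est}_n,p)\le1026/j_0$. The estimator does not depend on $j_0$, which can be taken arbitrarily large.

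Proof of (b): Fix $\epsilon>0$ with $4\epsilon<\gamma-1+\alpha/2$, and let
$$U=\{x:n^{-1-\epsilon}\le p(x)\le\epsilon\ln n/n\}.$$
The expectation in the statement equals $\sum_x(1-p(x))^ng(x)$. By (1), the trees outside $U$ contribute at most
$$T_p(n^{-1-\epsilon})+\nu_p(1/n)\,\frac{\epsilon\ln n}n\,n^{-\epsilon}=o(M_n).$$
For large $n$ we have $|U|\le n^{\alpha+\epsilon}$, and $\mu_x^2e^{\mu_x}\le n^{5\epsilon}$ on $U$. Apply Theorem 2 with $\delta_x=\delta=n^{-\alpha/2-4\epsilon}$. Then $\theta=O(n^{-\epsilon})$, and
$$\sum_{x\in U}(1-p(x))^ng(x)\le\theta M_n+\frac{\mathrm{over}(\mathrm{est}_n)}\delta=\theta M_n+O(n^{-\gamma+\alpha/2+4\epsilon})=o(M_n).$$
Finally, $|\mathrm{est}(x)-p(x)|\ge p(x)-\min(\mathrm{est}(x),p(x))$ gives the statement about $\mathrm{err}$. **q.e.d.**

Every rich grammar has $\alpha<1$, and $\alpha$ can be arbitrarily close to one. The exponent for the class as a whole is therefore exactly $1/2$.

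**Theorem 9** *There is a sequence of estimators that is consistent for every distribution, has bias and deviation $o(n^{-1/2})$, and satisfies $\mathrm{err}(\mathrm{est}_n,p)\to0$ for every rich STSG. For each $\gamma>1/2$, there is a rich probabilistic context-free grammar at which every sequence of estimators with bias $O(n^{-\gamma})$ has $\liminf_n\mathrm{err}(\mathrm{est}_n,p)\ge1$.*

Proof: For the first statement, use Theorem 8(a) with $\gamma=1/2$. For the second, we may assume $\gamma<1$. Choose a grammar with $\alpha>2-2\gamma$ by Theorem 1, and apply Theorem 8(b). **q.e.d.**

## 7 Conclusion

Generalization requires bias, but for rich tree-substitution grammars the required bias is of smaller order than $n^{-1/2}$. One estimator agrees with the relative frequency to that order on every fixed event, whatever the source. When the source is a rich grammar, it also gives the unseen trees their probabilities with vanishing total relative error. No larger exponent works for all such grammars, and a grammar with growth exponent $\alpha$ has critical exponent $1-\alpha/2$.

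Three questions remain open. We have not determined the behavior at the critical exponent of Theorem 8 or at the critical levels of Theorem 6. We do not know the analogue of Theorem 6 for non-uniform sources. Finally, the search in Theorem 7 is not efficient. Any faster estimator with the same guarantee on a subclass of grammars can replace it for that subclass, and the bound on the bias holds regardless of how the guess is obtained.
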